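\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\BE}{\mathcal E}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{A Short Proof of the Regret Bound for Model-Free Posterior Sampling in Episodic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional posterior sampling is a model-free form of Thompson sampling for which Dann, Mohri, Zhang and Zimmert proved a worst-case regret bound under general value function approximation. Their proof estimates an entropy-regularized objective from above and below through ten lemmas. This paper gives a complete proof in under two pages. It rests on one comparison between the squared losses of two functions, which is used twice with the roles of the functions exchanged. The only tools are Hoeffding's lemma and the inequalities of Jensen and Cauchy--Schwarz. We recover the bound for the same algorithm, the same range of parameters and the same leading constants, with a smaller approximation term.
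\end{abstract}

\section{Introduction}

A reinforcement learning agent has to try uncertain actions in order to find good ones. Thompson sampling \citep{thompson} does so by acting on a random hypothesis drawn from a posterior. \citet{dann} showed how to make this work for a general class of Q-functions in an episodic Markov decision process (MDP). Their \emph{conditional posterior sampling} algorithm combines an optimistic prior with a temporal difference likelihood that is normalized separately at every time step. Their main theorem bounds its regret in terms of a prior mass and a decoupling coefficient.

The separate normalizations make the posterior hard to analyze, since each one depends on both the data and the sampled function. The original proof passes to a family of tempered posteriors and characterizes each by a variational principle. It then divides the entropy among three groups of terms using mutual information inequalities, estimates each group, and takes a limit in the temperature. It is natural to ask how much of this the theorem needs.

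We show that two second-moment bounds suffice, one for the normalized likelihood of a time step and one for its reciprocal. Both follow from the same inequality. Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of Theorem~1 of \citet{dann}. It uses no entropy, variational principle, tempering, variance estimate or covering argument.
\item The proof improves the approximation term of that theorem from $6HT^{2-\beta}/\lambda$ to $3HT^{2-2\beta}/\lambda$.
\item A few more lines give the tempered generalization in the appendix of \citet{dann}, as well as a high-probability bound.
\end{itemize}

\subsection{Further Related Work}

Conditional posterior sampling has been extended to Markov games by \citet{xiong}, to broader decision problems by \citet{zhong}, and to offline learning by \citet{nguyen}, who also report and repair a non-rigorous step of the original analysis. As far as we know, these analyses all follow the variational route. \citet{agarwal} and \citet{foster} study different, two-timescale algorithms. The optimistic prior is a form of the feel-good term of \citet{zhang}.

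The argument closest to ours is the high-probability analysis of current-step feel-good Thompson sampling in contextual bandits by \citet{li}. They take an exponential moment in which the optimistic factor cancels, and apply Jensen's inequality to a normalizer restricted to a neighborhood of the truth. We use both devices. They leave reinforcement learning to future work. In that setting there are $H$ inner normalizers in addition to the outer one, and they must be controlled in both directions, which is the job of our Lemma~\ref{lem:moments}.

Three further ingredients are borrowed. Step~1 of our proof is the reduction of \citet{dann}, based on an identity of \citet{jiang}. The separation of odd and even time steps appears in entropy form in Lemma~5 of \citet{dann}, and our version is an elementary case of the inequality of \citet{finner}. Bounding the numerator and denominator of a posterior separately is standard in Bayesian statistics \citep{ghosal}. We prove each of these steps where it is used.

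\section{Setting and Notation}

\paragraph{Episodic Markov decision process.}
An agent plays $T$ episodes of length $H$ in an MDP $M$, always starting from the state $x^1$. At step $h$ of episode $t$ it takes action $a_t^h$ in state $x_t^h$, receives a random reward $r_t^h\in[0,1]$ and moves to $x_t^{h+1}$. We write $\E_\pi$ for the expectation over a fresh trajectory $(x^h,a^h,r^h)_h$ of a policy $\pi$, and $V_1^\pi(x^1)=\E_\pi\sum_h r^h$. For a state-action function $v$, let $v(x)=\max_a v(x,a)$ and
\[
[\cT_h^\star v](x,a)=\E\big[r^h+v(x^{h+1})\mid x^h=x,\ a^h=a\big].
\]
The optimal Q-function satisfies $Q_h^\star=\cT_h^\star Q_{h+1}^\star$ with $Q^\star_{H+1}=0$, and the optimal value is $V_1^\star(x^1)=Q_1^\star(x^1)$.

\paragraph{Value function approximation.}
The agent has a class $\cF=\cF_1\times\dots\times\cF_H$ of Q-functions $f=(f^1,\dots,f^H)$. We set $f^{H+1}=0$ and $\cF_{H+1}=\{0\}$. In episode $t$ the agent selects $f_t\in\cF$ and follows its greedy policy $\pi_{f_t}$. As usual, maxima are attained, ties are broken by a fixed rule, and all sets and functions that appear are measurable. We use two of the standing assumptions of \citet{dann}.

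\begin{assumption}[Realizability]\label{as:real}
$Q^\star\in\cF$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bound}
For some $b\ge1$, every function in every $\cF_h$ takes values in $[0,b-1]$.
\end{assumption}

Their third assumption, completeness, matters only through the size of $\kappa$ in Definition~\ref{def:kappa}.

\paragraph{Additional notation.}
The Bellman residual of $g\in\cF_h$ against $v\in\cF_{h+1}$ is the function $\BE_h(g,v)=g-\cT_h^\star v$, which is at most $b$ in absolute value. We abbreviate $\BE_h(f)=\BE_h(f^h,f^{h+1})$, and do the same for other quantities that depend on such a pair. Under $\E_\pi$, the residual $\BE_h$ is evaluated at $(x^h,a^h)$. The history $S_n$ consists of the functions and trajectories of the first $n$ episodes. The regret is
\[
\Reg(T)=\sum_{t=1}^T\big(V_1^\star(x^1)-V_1^{\pi_{f_t}}(x^1)\big).
\]

\section{Conditional Posterior Sampling Algorithm}

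We recall the algorithm of \citet{dann}. Its inputs are parameters $\eta,\lambda>0$ and a prior $p_0^h$ on each $\cF_h$. Let $\nu=p_0^1\otimes\dots\otimes p_0^H$. We write averages over priors as integrals and keep $\E$ for the randomness of the interaction.

\paragraph{Temporal difference error likelihood.}
After $n$ episodes, the loss and the normalized likelihood at step $h$ are
\begin{align}
L_h(g,v)&=\sum_{s=1}^n\big(g(x_s^h,a_s^h)-r_s^h-v(x_s^{h+1})\big)^2,\nonumber\\
\ell_h(f)&=\Big(\int e^{\eta[L_h(f)-L_h(g,f^{h+1})]}\,p_0^h(dg)\Big)^{-1}.\label{eq:lik}
\end{align}
Thus $\ell_h(f)$ is $e^{-\eta L_h(f)}$ divided by its prior average over $f^h$. The dependence on $n$ is left implicit.

\paragraph{Optimistic posterior.}
In episode $t=n+1$ the algorithm draws $f_t$ from
\begin{equation}\label{eq:post}
p(df\mid S_n)\ \propto\ e^{\lambda f^1(x^1)}\prod_{h=1}^H\ell_h(f)\ \nu(df)
\end{equation}
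and plays $\pi_{f_t}$.

\section{Regret of Conditional Posterior Sampling}

The bound involves two quantities, both defined by \citet{dann}.

\paragraph{Function Class Term.}
The first measures how much prior mass lies near each Bellman backup.

\begin{definition}\label{def:kappa}
Let $\cF_h(\epsilon,v)=\{g\in\cF_h:\|\BE_h(g,v)\|_\infty\le\epsilon\}$ and $m_h(f)=p_0^h(\cF_h(\epsilon,f^{h+1}))$. Set
\[
\kappa(\epsilon)=\sup_{f\in\cF}\sum_{h=1}^H\ln\frac1{m_h(f)} .
\]
\end{definition}

\paragraph{Structural Complexity Measure.}
The second compares the residuals of a function under its own policy with its squared residuals under earlier policies.

\begin{definition}[Online decoupling coefficient]\label{def:dc}
For $\mu>0$, $\dc(\cF,M,T,\mu)$ is the least $K$ such that all $f_1,\dots,f_T\in\cF$ satisfy
\[
\sum_{t=1}^T\sum_{h=1}^H\E_{\pi_{f_t}}[\BE_h(f_t)]
\le\mu\sum_{t=1}^T\sum_{h=1}^H\sum_{s<t}\E_{\pi_{f_s}}[\BE_h(f_t)^2]+\frac K{4\mu}.
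\]
\end{definition}

\paragraph{Main Regret Bound.}
We prove the theorem of \citet{dann} in the following sharpened form.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:real} and~\ref{as:bound} hold and let $\eta\le0.4\,b^{-2}$. For all $\lambda,\beta>0$, conditional posterior sampling satisfies
\begin{equation}\label{eq:main}
\E[\Reg(T)]\le\frac\lambda\eta\,\dc\Big(\cF,M,T,\frac\eta{4\lambda}\Big)
+\frac{2T}\lambda\,\kappa(b/T^\beta)+\frac{3HT^{2-2\beta}}\lambda+bT^{1-\beta}.
\end{equation}
In particular, let $d\ge\sup_{\mu\le1}\dc(\cF,M,T,\mu)$ and $\kappa=\kappa(b/T^2)$, and choose $\eta=1/(4b^2)$ and $\lambda=\sqrt{T\kappa/(b^2d)}$. If $\lambda b^2\ge1$, then
\begin{equation}\label{eq:tuned}
\E[\Reg(T)]\le6b\sqrt{d\kappa T}+\min\Big\{\frac{3Hb^2}{T^2}+\frac bT,\ bT\Big\}.
\end{equation}
\end{theorem}

\subsection{Interpretation of Theorem~\ref{thm:main}}

The original bound is \eqref{eq:main} with the larger third term $6HT^{2-\beta}/\lambda$. The hypotheses are those of the original proof. That proof uses $r^h\in[0,1]$ in its Lemma~2, and it uses the standing realizability assumption, although the theorem statement does not repeat it.

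The tuned bound is stated by \citet{dann} as $O(b\sqrt{d\kappa T}+d+\sqrt H)$. The minimum in \eqref{eq:tuned} is at most $4\sqrt H$ when $T\ge bH^{1/4}$, and at most $b^2H^{1/4}$ otherwise. So that expression holds with an absolute constant once $T\ge bH^{1/4}$, and for every $T$ if the constant in front of $\sqrt H$ may depend on $b$. Appendix~\ref{app:examples} shows that the $O(\cdot)$ needs some such reading, and that realizability cannot be dropped.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We use Hoeffding's lemma \citep{hoeffding}: if $\xi$ has mean zero and lies in an interval of length $b$, then $\E e^{c\xi}\le e^{c^2b^2/8}$ for all real $c$.

Put $\epsilon=b/T^\beta$. We may assume $\kappa(\epsilon)<\infty$. After $n$ episodes, define
\[
D_h(g,v)=\sum_{s=1}^n\E_{\pi_{f_s}}[\BE_h(g,v)^2],
\qquad
w_h(f)=m_h(f)\,\ell_h(f)\,e^{\eta D_h(f)/4}.
\]
Both are determined by $S_n$. In the next two lemmas the functions $f,g,g',v$ are fixed and only $S_n$ is random. The first lemma says that an arbitrary function is unlikely to fit the data much better than one with a small residual.

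\begin{lemma}\label{lem:compare}
For $v\in\cF_{h+1}$, $g\in\cF_h$ and $g'\in\cF_h(\gamma,v)$,
\[
\E\exp\Big(2\eta\big[L_h(g',v)-L_h(g,v)\big]+\frac\eta2D_h(g,v)\Big)\le e^{6\eta n\gamma^2}.
\]
\end{lemma}

\begin{proof}
Condition on $S_{s-1}$, $f_s$ and $(x_s^h,a_s^h)$. Let $u$ and $u'$ be the values of $\BE_h(g,v)$ and $\BE_h(g',v)$ at $(x_s^h,a_s^h)$. The noise $\xi=r_s^h+v(x_s^{h+1})-[\cT_h^\star v](x_s^h,a_s^h)$ has mean zero and lies in an interval of length $b$. The contribution of episode $s$ to $2\eta[L_h(g',v)-L_h(g,v)]$ is
\[
Y_s=2\eta\big[(u'-\xi)^2-(u-\xi)^2\big]=2\eta(u'^2-u^2)+4\eta(u-u')\xi .
\]
By Hoeffding's lemma and $\eta b^2\le0.4$, the conditional mean of $e^{Y_s}$ is at most
\[
\exp\big(2\eta(u'^2-u^2)+0.8\eta(u-u')^2\big)
=\exp\big(6\eta u'^2-\eta u^2-0.2\eta(u+4u')^2\big)
\le e^{6\eta\gamma^2}e^{-\eta u^2}.
\]
Since $\eta u^2\le1$, we have $e^{-\eta u^2}\le1-\eta u^2/2$. Averaging over $(x_s^h,a_s^h)$ and using $1-z\le e^{-z}$ gives
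\[
\E\Big[\exp\Big(Y_s+\frac\eta2\E_{\pi_{f_s}}[\BE_h(g,v)^2]\Big)\Bigm| S_{s-1},f_s\Big]\le e^{6\eta\gamma^2}.
\]
Apply this for $s=n,n-1,\dots,1$.
\end{proof}

The likelihood \eqref{eq:lik} compares $f^h$ with a draw from the prior. Either of the two can play the role of $g'$.

\begin{lemma}\label{lem:moments}
For every $f\in\cF$:
\begin{enumerate}
\item[(a)] $\E[w_h(f)^2]\le e^{6\eta n\epsilon^2}$.
\item[(b)] If $\|\BE_h(f)\|_\infty\le\gamma$, then $\E[\ell_h(f)^{-2}]\le e^{6\eta n\gamma^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Restrict the integral in \eqref{eq:lik} to $\cF_h(\epsilon,f^{h+1})$, and let $\rho$ be $p_0^h$ conditioned on this set. Jensen's inequality for $z\mapsto z^{-2}$ gives
\[
\big(m_h(f)\ell_h(f)\big)^2\le\int e^{2\eta[L_h(g',f^{h+1})-L_h(f)]}\,\rho(dg').
\]
Multiply by $e^{\eta D_h(f)/2}$, take expectations, and apply Lemma~\ref{lem:compare} with $g=f^h$.

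(b) Jensen's inequality for $z\mapsto z^2$ gives
\[
\ell_h(f)^{-2}\le\int e^{2\eta[L_h(f)-L_h(g,f^{h+1})]}\,p_0^h(dg).
\]
Take expectations and apply Lemma~\ref{lem:compare} with $g'=f^h$, using $D_h\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: reduction to a ratio.}
Let $\Delta(f)=f^1(x^1)-V_1^\star(x^1)$. Since $\pi_f$ is greedy, $\E_{\pi_f}[\BE_h(f)]=\E_{\pi_f}[f^h(x^h)-r^h-f^{h+1}(x^{h+1})]$. The sum over $h$ telescopes, so
\[
V_1^\star(x^1)-V_1^{\pi_f}(x^1)=\sum_h\E_{\pi_f}[\BE_h(f)]-\Delta(f).
\]
Definition~\ref{def:dc} with $\mu=\eta/(4\lambda)$ now gives
\begin{equation}\label{eq:reduce}
\Reg(T)\le\frac\lambda\eta\,\dc\Big(\cF,M,T,\frac\eta{4\lambda}\Big)+\frac1\lambda\sum_{t=1}^TX_t,
\qquad
X_t=\frac\eta4\sum_hD_h(f_t)-\lambda\Delta(f_t),
\end{equation}
where $X_t$ is computed with $n=t-1$. Fix $t$. When $e^{X_t}$ is averaged over the posterior \eqref{eq:post}, the optimistic factor cancels in the numerator:
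\[
\E[e^{X_t}\mid S_n]=\frac NZ,\qquad
N=\int\prod_h\ell_h\,e^{\eta D_h/4}\,d\nu,\qquad
Z=\int e^{\lambda\Delta}\prod_h\ell_h\,d\nu .
\]

\emph{Step 2: the numerator.}
For fixed $S_n$, the factor $w_h(f)$ depends only on $(f^h,f^{h+1})$. So under $\nu$ the factors with odd $h$ are independent, and so are those with even $h$. Using $\prod_hm_h\ge e^{-\kappa(\epsilon)}$ and then Cauchy--Schwarz between the two groups,
\begin{equation}\label{eq:num}
N\le e^{\kappa(\epsilon)}\int\prod_hw_h\,d\nu\le e^{\kappa(\epsilon)}\prod_h\Big(\int w_h^2\,d\nu\Big)^{1/2}.
\end{equation}

\emph{Step 3: the denominator.}
Let $B=\prod_h\cF_h(\epsilon,Q^\star_{h+1})$, the set of $f$ with $\|f^h-Q_h^\star\|_\infty\le\epsilon$ for all $h$. By realizability, $\nu(B)=\prod_hm_h(Q^\star)\ge e^{-\kappa(\epsilon)}$. Every $f\in B$ has $\Delta(f)\ge-\epsilon$. It also has $\|\BE_h(f)\|_\infty\le2\epsilon$, because $\cT_h^\star$ does not increase sup-norm distances. Let $\nu_B$ be $\nu$ conditioned on $B$. Restricting $Z$ to $B$ and using the concavity of the logarithm twice,
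\begin{equation}\label{eq:den}
-\ln Z\le\kappa(\epsilon)+\lambda\epsilon-\sum_h\int\ln\ell_h\,d\nu_B
\le\kappa(\epsilon)+\lambda\epsilon+\frac12\sum_h\ln\int\ell_h^{-2}\,d\nu_B .
\end{equation}

\emph{Step 4: expectations.}
By \eqref{eq:num} and \eqref{eq:den}, for every history,
\begin{equation}\label{eq:key}
\ln\E[e^{X_t}\mid S_n]\le2\kappa(\epsilon)+\lambda\epsilon
+\frac12\sum_h\Big(\ln\int w_h^2\,d\nu+\ln\int\ell_h^{-2}\,d\nu_B\Big).
\end{equation}
The measures $\nu$ and $\nu_B$ do not depend on the data. By Lemma~\ref{lem:moments} with $\gamma=2\epsilon$, the two integrals therefore have means at most $e^{6\eta n\epsilon^2}$ and $e^{24\eta n\epsilon^2}$. Taking expectations in \eqref{eq:key} and applying Jensen's inequality on each side gives
\[
\E X_t\le2\kappa(\epsilon)+\lambda\epsilon+15\eta H(t-1)\epsilon^2 .
\]
The last term sums over $t$ to at most $7.5\eta HT^2\epsilon^2\le3HT^{2-2\beta}$. Substituting into \eqref{eq:reduce} proves \eqref{eq:main}.

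For \eqref{eq:tuned}, take $\beta=2$ and note that $\eta/(4\lambda)=1/(16\lambda b^2)\le1$. The four terms of \eqref{eq:main} are then at most $4b\sqrt{d\kappa T}$, $2b\sqrt{d\kappa T}$, $3Hb^2/T^2$ and $b/T$. Finally, $\Reg(T)\le TV_1^\star(x^1)\le bT$.
\end{proof}

\section{Conclusion}

The regret bound for conditional posterior sampling follows from the pathwise inequality \eqref{eq:key} and one application of Hoeffding's lemma. Concentration is applied only to fixed functions, and the dependence of the sampled function on the data is handled by the exact formula $\E[e^{X_t}\mid S_n]=N/Z$. Lemmas~\ref{lem:compare} and~\ref{lem:moments} hold for any adaptive choice of the earlier policies, so they may also shorten the analyses of the offline and multi-agent variants. Our argument does not address how to sample from the posterior efficiently.

\appendix

\section{Generalizations of Theorem~\ref{thm:main}}

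The proof of Theorem~\ref{thm:main} does not depend on either appendix. In this one, Assumptions~\ref{as:real} and~\ref{as:bound} hold and $\eta\le0.4\,b^{-2}$.

\subsection{Tempered Posteriors}

The following is Theorem~2 of \citet{dann}.

\begin{proposition}
Let $\alpha\in(0,1)$ and $\epsilon>0$, and replace $\ell_h$ by $\ell_h^\alpha$ in \eqref{eq:post}. With $\kappa^h(\alpha,\epsilon)=(1-\alpha)\ln\int m_h^{-\alpha/(1-\alpha)}d\nu$,
\begin{align*}
\E[\Reg(T)]\le{}&\frac\lambda{\alpha\eta}\,\dc\Big(\cF,M,T,\frac{\alpha\eta}{4\lambda}\Big)
+\frac T\lambda\sum_h\big[\kappa^h(\alpha,\epsilon)-\ln m_h(Q^\star)\big]\\
&+\frac{\alpha\eta}\lambda\,\epsilon(5\epsilon+2b)\,T(T-1)H+T\epsilon .
\end{align*}
\end{proposition}

\begin{proof}
Assume the right side is finite. Run Step~1 with $\mu=\alpha\eta/(4\lambda)$, so that $X_t=\frac{\alpha\eta}4\sum_hD_h(f_t)-\lambda\Delta(f_t)$ and $N=\int\prod_h(w_h/m_h)^\alpha d\nu$. Each $m_h$ depends only on $f^{h+1}$, so the $m_h$ are independent under $\nu$. H\"older's inequality gives
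\[
N\le\Big(\int\prod_hw_h\,d\nu\Big)^\alpha\exp\Big(\sum_h\kappa^h(\alpha,\epsilon)\Big),
\]
and the integral is bounded as in \eqref{eq:num}. In \eqref{eq:den}, keep $-\ln\nu(B)=-\sum_h\ln m_h(Q^\star)$ in place of $\kappa(\epsilon)$. The terms involving $\ell_h$ gain a factor $\alpha$. Apply Lemma~\ref{lem:moments} with $\gamma=\min\{2\epsilon,b\}$, which satisfies $\gamma^2\le2\epsilon^2+\epsilon b$. This yields
\[
\E X_t\le\sum_h\big[\kappa^h(\alpha,\epsilon)-\ln m_h(Q^\star)\big]+\lambda\epsilon+\alpha\eta H(t-1)(9\epsilon^2+3\epsilon b).
\]
Sum over $t$ and divide by $\lambda$.
\end{proof}

\subsection{A High-Probability Bound}

\citet{dann} remark without proof that high-probability bounds are possible. One follows from \eqref{eq:key} and Markov's inequality, in the manner of \citet{li}.

\begin{proposition}
For the posterior \eqref{eq:post} and $\delta\in(0,1)$, with probability at least $1-\delta$ the regret is at most the right side of \eqref{eq:main} plus $\frac{(H+1)T}\lambda\ln\frac{(2H+1)T}\delta$.
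\end{proposition}

\begin{proof}
For each $t$, the $2H+1$ nonnegative variables
\[
e^{X_t}Z/N,\qquad e^{-6\eta n\epsilon^2}\int w_h^2\,d\nu,\qquad e^{-24\eta n\epsilon^2}\int\ell_h^{-2}\,d\nu_B\qquad(1\le h\le H)
\]
have mean at most one. With probability at least $1-\delta$, all of them are at most $A=(2H+1)T/\delta$ for all $t\le T$. Then \eqref{eq:key} gives $X_t\le2\kappa(\epsilon)+\lambda\epsilon+15\eta H(t-1)\epsilon^2+(H+1)\ln A$. Substitute into \eqref{eq:reduce}.
\end{proof}

\section{Two Examples on the Statement of Theorem~\ref{thm:main}}\label{app:examples}

Both examples use a deterministic MDP with three states and two actions. From $x^1$, action $1$ pays $c$ and leads to an absorbing state that pays $c$ per step. Action $0$ pays nothing and leads to an absorbing state $z$ that pays nothing. Ties are broken toward action $0$. The optimal value is $cH$.

\paragraph{Realizability is needed.}
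Take $H\ge2$, $b=1$, $c=T^{-\beta}$ and $\cF_h=\{0\}$. All residuals are at most $c$ in absolute value, and they vanish along the greedy trajectory. Hence $\kappa(b/T^\beta)=0$ and $\dc=0$. The regret is $HT^{1-\beta}$, whereas both \eqref{eq:main} and the original bound tend to $T^{1-\beta}$ as $\lambda\to\infty$.

\paragraph{The $O(\cdot)$ form is not uniform in $b$, $H$ and $T$ together.}
Take $T=2$, $c=1/4$, $b=H+1$ and $\cF_h=\{Q_h^\star\}$ for $h\ge2$. Let $\cF_1=\{Q_1^\star,g,g'\}$ with prior weights $\frac12-\delta$, $\frac12$ and $\delta$. Here $g$ and $g'$ agree with $Q_1^\star$ except that $g(x^1,1)=0$ and $g'(z,\cdot)=H$. The class is realizable, bounded and complete, and $\kappa=\kappa(b/4)=-\ln(1-\delta)$.

Every function has zero residual along its own greedy trajectory, so any $d>0$ is admissible. The choice $d=2b^2\kappa$ gives $\lambda b^2=1$. The first episode selects $g$ with probability $1/(1+e^{\lambda H/4})\ge1/3$, so $\E[\Reg(T)]\ge H/12$. On the other hand, $b\sqrt{d\kappa T}+d+\sqrt H\to\sqrt H$ as $\delta\to0$. Since $H$ is arbitrary, no absolute constant covers all these cases.

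\end{document}
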